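\documentclass[draftcls,12pt,onecolumn,oneside]{IEEEtran}
\usepackage{times,amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On the Hardness of Approximating\\ Network Secrecy Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an acyclic network with $m$ links, one source and one sink, in which a wiretapper observes $k$ links of its choice. The secrecy capacity is the positive part of the min-cut minus $k$ under three assumptions: all links have unit capacity, every link can be wiretapped, and only the source generates random keys. We show that, with $k$ part of the input, removing any one of these assumptions makes the capacity hard even to approximate. Our main result keeps the first two assumptions and adds a single key-generating node. From any edge-labeled graph we construct such a network whose secrecy capacity, over all codes and blocklengths, is exactly the minimum label cut of the graph. We deduce that, unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm approximates the secrecy capacity within a factor $m^{1/40}$. Approximation within $2^{(\log m)^{1-\epsilon}}$ is NP-hard for every $\epsilon>0$. Both statements also hold when every node may generate keys. With keys only at the source, and either unequal capacities or a restricted set of vulnerable links, we rule out every factor $m^{\eta(m)}$ with $\eta$ computable and decreasing to zero, again unless $\mathrm{FPT}=\mathrm{W}[1]$.
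\end{abstract}

\begin{IEEEkeywords}
Secrecy capacity, network coding, local keys, label cut, hardness of approximation.
\end{IEEEkeywords}

\section{Introduction}

A secure network code delivers a message to a sink while keeping it independent of the signals on any permissible set of wiretapped links. The largest rate at which this can be done is the secrecy capacity of the network. Cai and Yeung~\cite{cai} determined it for networks of unit-capacity links, any $k$ of which may be wiretapped, when all random keys originate at the source. In that case one max-flow computation gives the answer.

Cui, Ho and Kliewer~\cite{cui} showed that the problem changes character when capacities are unequal or only some links are vulnerable. The cut-set bound need not be achievable, it can help to inject or cancel keys inside the network, and computing the capacity exactly is NP-hard. Huang, Ho, Langberg and Kliewer showed that keys at intermediate nodes make even the uniform problem as difficult as multiple-unicast network coding~\cite{huang}, and that keys crossing a cut backwards can raise the capacity above the forward cut-set bound~\cite{reverse}. Chaudhuri, Langberg and Effros~\cite{chaudhuri} characterized the uniform case with a single key-generating node, which need not be the source.

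These hardness results concern the exact capacity. They leave open the usual remedy in network information theory, namely an efficiently computable bound that is tight up to a moderate factor. We show that, under standard complexity assumptions and with $k$ part of the input, there is no such bound. Let $m$ denote the number of links.

\begin{enumerate}
\item For every edge-labeled graph we construct a uniform network whose secrecy capacity equals the minimum label cut of the graph (Theorem~\ref{th:exact}). The capacity is achieved by a linear code with keys at the source and at one other node. It cannot be exceeded by nonlinear codes with keys at all nodes.
\item For uniform networks, with keys at two nodes or at all nodes, there is no polynomial-time $m^{1/40}$-approximation unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{th:poly}). There is no polynomial-time $2^{(\log m)^{1-\epsilon}}$-approximation unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{th:np}).
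\item With keys only at the source, neither of the two nonuniform scenarios of~\cite{cui} has a polynomial-time $m^{\eta(m)}$-approximation, for any computable $\eta$ decreasing to zero, unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{th:source}). The code used here also achieves the cut-set bound in unit-capacity networks whose invulnerable links all enter the sink (Theorem~\ref{th:cutset}).
\end{enumerate}

The closest earlier results on approximation concern other quantities. Langberg and Sprintson~\cite{langberg} treat network coding without secrecy for codes of restricted alphabet or dimension. Evaluating the cut-set bound is the network interdiction problem~\cite{wood}, to which Chestnut and Zenklusen~\cite{chestnut} reduce densest subgraph. By~\cite{manurangsi}, the latter is hard to approximate within almost-polynomial factors under the exponential time hypothesis, and within every subpolynomial factor under its gap version. Our third result is in this spirit. The first two cannot be obtained from the cut-set bound, which is easy to compute for uniform networks and is zero on the ones we construct. Their connection is instead to label cut~\cite{zhang} and to minimum satisfying assignments of monotone formulas~\cite{dinursafra}.

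\section{Network Model and Problem Formulation}

A network is a directed acyclic multigraph with $m$ noiseless links of positive integer capacities. We write $c(\cB)$ for the total capacity of a set $\cB$ of links. The source $s$ has no incoming links. The sink $d$ has no outgoing links, and $\cI(d)$ is its set of incoming links. A \emph{cut} is a node set $S$ with $s\in S$ and $d\notin S$, and $\partial S$ is the set of links leaving $S$.

Each node in a given set $\cK\ni s$ of \emph{key nodes} has unlimited private randomness, independent of the message and of the randomness of other nodes. The source holds a uniformly distributed message $W$. In a code of blocklength $\nu$, a link $e$ carries $\nu c(e)$ bits. These are a function of the incoming signals and the randomness of its tail, and also of $W$ if the tail is $s$. For a set $\cA$ in a collection $\cW$ of wiretap sets, $Z_\cA$ denotes the signals on $\cA$. The \emph{secrecy capacity} $C$ is the supremum of the rates of code sequences with vanishing error probability at $d$ and with $I(W;Z_\cA)=0$ for all $\cA\in\cW$.

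We consider the two scenarios of~\cite{cui} and their common special case.
\begin{enumerate}
\item In \emph{Scenario 1}, links have unit capacity, and $\cW$ consists of all sets of at most $k$ links from a given set of vulnerable links.
\item In \emph{Scenario 2}, capacities are arbitrary, and $\cW$ consists of all sets of at most $k$ links.
\item In a \emph{uniform} network, links have unit capacity, and $\cW$ consists of all sets of at most $k$ links.
\end{enumerate}

All our codes are linear, have zero error, and do not depend on the wiretap set. Each of our converses uses a single wiretap set and needs only $I(W;Z_\cA)=o(\nu)$. The results therefore also hold under weak secrecy, and when the wiretapper's choice is revealed to the nodes.

An algorithm \emph{approximates $C$ within a factor $\alpha$} if it returns a number in $[C/\alpha,C]$. The hypothesis $\mathrm{FPT}\ne\mathrm{W}[1]$ states that no algorithm decides whether an $n$-vertex graph has a clique of size $r$ in time $F(r)n^{O(1)}$ with $F$ computable~\cite{downey}. It follows from the exponential time hypothesis. Logarithms are to base $2$, and $x^+=\max\{x,0\}$.

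\section{Precoding and the Cut-Set Bound}

In this section we give a criterion for converting a linear network code into a secure one. We first apply it to networks with keys only at the source.

\subsection{A Criterion for Linear Codes}

Suppose that every unit of link capacity carries one symbol of a finite field $\F$ of characteristic $2$. The source chooses a vector $X$, and the other key nodes together hold an independent uniform vector $K$. Every signal is a linear function of $(X,K)$. Suppose also that the sink can compute a linear function $\Phi X$ of $X$ alone. Call a pair $(x,\kappa)$ \emph{invisible} to $\cA$ if $Z_\cA(x,\kappa)=0$, and define the subspace
\[
V_\cA=\{\Phi x:\ (x,\kappa)\text{ is invisible to $\cA$ for some }\kappa\}.
\]
The following is a form of coset coding~\cite{ozarow}, and extends the source precoding in Strategy~1 of~\cite{cui}.

\begin{lemma}\label{lem:precode}
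If $\dim V_\cA\ge R$ for every $\cA\in\cW$, where $R$ is an integer, and $|\F|>R|\cW|$, then rate $R$ is achievable with zero error and perfect secrecy.
\end{lemma}

\begin{IEEEproof}
For each $\cA$, the condition $DV_\cA=\F^R$ on an $R$-row matrix $D$ holds whenever a certain nonzero polynomial of degree $R$ in its entries does not vanish. Since $|\F|>R|\cW|$, some $D$ satisfies all these conditions. Given a message $w\in\F^R$, the source draws $X$ uniformly subject to $D\Phi X=w$. The sink outputs $D\Phi X$.

Fix $\cA$ and two messages $w,w'$. There is an invisible pair $(x,\kappa)$ with $D\Phi x=w'-w$. Translation by this pair carries the distribution of $(X,K)$ given $w$ to its distribution given $w'$, and leaves $Z_\cA$ unchanged. Hence $Z_\cA$ is independent of the message.
\end{IEEEproof}

\subsection{Keys Only at the Source}

\begin{lemma}\label{lem:source}
If $\cK=\{s\}$, then
\begin{equation}\label{eq:source}
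\min_{S,\cA}\ \max\Big\{c(\partial S)-c(\cA),\ c\big((\partial S\cap\cI(d))\setminus\cA\big)\Big\}
\ \le\ C\ \le\ \min_{S,\cA}\ c(\partial S\setminus\cA),
\end{equation}
where $S$ ranges over cuts and $\cA$ over $\cW$.
\end{lemma}

\begin{IEEEproof}
The upper bound is the cut-set bound~\cite[Theorem 1]{cui}. Indeed, the signals on $\partial S$ determine the input of the sink, and their mutual information with $W$ is at most $I(W;Z_\cA)+\nu c(\partial S\setminus\cA)$.

For the lower bound, split every link into unit links, both in the network and in the wiretap sets. Let the source put a separate coordinate of $X$ on each outgoing link, and let the other nodes send linear combinations of their inputs. For a link set $\cB$, let $\rank(\cB)$ be the rank of the map from $X$ to the signals on $\cB$. For a node set $S\ni s$, let $\lambda_\cB(S)$ count the links with tail in $S$ that leave $S$ or belong to $\cB$. The signals on these links determine those on $\cB$, so $\rank(\cB)\le\lambda_\cB(S)$.

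Redirect the links of $\cB$ to a new node and apply the max-flow min-cut theorem. This gives $\min_S\lambda_\cB(S)$ link-disjoint paths from $s$ ending in links of $\cB$. Forwarding along these paths attains that rank, so some minor of that order is a nonzero polynomial in the coding coefficients. As with generic network codes~\cite{li}, over a sufficiently large field we can therefore arrange that
\[
\rank(\cB)=\min_{S\ni s}\lambda_\cB(S)\qquad\text{for all }\cB.
\]

Let $\Phi X$ be the signals on $\cI(d)$. Then $\dim V_\cA=\rank(\cA\cup\cI(d))-\rank(\cA)$. Choose $S$ minimizing $\lambda_{\cA\cup\cI(d)}(S)$. This quantity does not depend on whether $d\in S$, so we may take $S$ to be a cut. Then
\[
\rank(\cA\cup\cI(d))=\lambda_\cA(S)\ge|\partial S|.
\]
On the other hand, $\rank(\cA)\le|\cA|$ and
\[
\rank(\cA)\le\lambda_\cA(S\cup\{d\})=\lambda_\cA(S)-|(\partial S\cap\cI(d))\setminus\cA|.
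\]
Lemma~\ref{lem:precode} now gives the lower bound.
\end{IEEEproof}

The example of~\cite{cui} in which the cut-set bound is unachievable has invulnerable links on both sides of the vulnerable ones. If they occur only at the sink, there is no gap.

\begin{theorem}\label{th:cutset}
In Scenario 1 with keys only at the source, if every invulnerable link enters the sink, then the secrecy capacity equals the cut-set bound.
\end{theorem}

\begin{IEEEproof}
Let $\partial S$ contain $p$ invulnerable and $v$ vulnerable links. The cut-set bound for $S$ is $p+(v-k)^+$. For every $\cA$, the maximum on the left of (\ref{eq:source}) is at least $\max\{p+v-k,\,p\}$, which is the same number.
\end{IEEEproof}

\section{Uniform Networks with a Second Key Node}

Let $H$ be an undirected loopless multigraph with vertex set $\{s,z\}\cup U$ and nonempty edge set $E$. Each edge $e$ has a label $\ell(e)\in\{1,\dots,L\}$. For $U_0\subseteq U$, call an edge \emph{crossing} if exactly one of its ends lies in $\{s\}\cup U_0$. The \emph{minimum label cut} $\opt(H)$ is the least number of distinct labels on crossing edges, over all choices of $U_0$. We discard unused labels and isolated vertices of $U$, so that $L\le|E|$ and $N:=|U|\le2|E|$.

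\subsection{Construction}

Put
\[
P=2NL+|E|+1,\qquad M=2L+(P+2)|E|+P,\qquad k=NM+NL+|E|,
\]
and let $k'=NM+P\deg(z)$, where degrees refer to $H$. The network $\mathcal{G}^H$ has as nodes the vertices of $H$, a node $v_e$ for each edge, a node $g_j$ for each label, and the sink $d$. A \emph{bundle} is a set of parallel unit links. The bundles are as follows.

\begin{center}
\begin{tabular}{l|l|c}
Bundle & Present for & Number of links\\ \hline
$(s,u)$ and $(z,u)$ & $u\in U$ & $M$ each\\
$(u,d)$ & $u\in U$ & $L$\\
$(u,v_e)$ & each end $u\in\{s,z\}\cup U$ of $e\in E$ & $P$\\
$(v_e,g_{\ell(e)})$ & $e\in E$ & $1$\\
$(g_j,d)$ & $1\le j\le L$ & $1$\\
$(z,d)$ & & $k+k'$
\end{tabular}
\end{center}

Any $k$ links may be wiretapped. The network has $O(|E|^4)$ links and can be built in polynomial time. The cut formed by $s$, $U$ and the nodes $v_e$ has only $NL+|E|\le k$ outgoing links, so with keys only at the source the capacity is zero.

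We first explain how keys from $z$ help. They can always be delivered secretly to the sink. If a node $u\in U$ hears privately from both $s$ and $z$, it can encrypt $L$ source symbols with keys from $z$ and send them to $d$. To prevent this, the wiretapper must spend almost its entire budget on one incoming bundle of each $u$. In doing so it chooses a cut of $H$. For each crossing edge $e$, the node $v_e$ still hears privately from both sides, and can encrypt one symbol. All edges with the same label share one link to the sink, so the rate that remains is the number of crossing labels.

\begin{theorem}\label{th:exact}
For every set $\cK$ of key nodes containing $s$ and $z$, the secrecy capacity of the uniform network $\mathcal{G}^H$ equals $\opt(H)$.
\end{theorem}

\subsection{Converse}

We allow randomness at all nodes. Let $U_0$ attain $\opt(H)$, let $U_1=U\setminus U_0$, and let $\Lambda$ be the set of crossing labels. Let $\cA$ consist of the bundles $(z,u)$ for $u\in U_0$, the bundles $(s,u)$ for $u\in U_1$, the bundles $(u,d)$ for $u\in U$, and all links $(v_e,g_{\ell(e)})$. This is a set of exactly $k$ links. Define two disjoint sets of nodes:
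\begin{align*}
\mathcal{V}_0&=\{s\}\cup U_0\cup\{v_e:\text{ both ends of $e$ lie in }\{s\}\cup U_0\},\\
\mathcal{V}_1&=\{z,d\}\cup U_1\cup\{v_e:\text{ both ends of $e$ lie in }\{z\}\cup U_1\}\cup\{g_j:j\notin\Lambda\}.
\end{align*}
Let $\Omega_0$ and $\Omega_1$ be the randomness of the nodes in these sets.

The only links entering $\mathcal{V}_0$ from outside are the bundles $(z,u)$ with $u\in U_0$. Their signals $Z'$ are wiretapped, and are a function of $\Omega_1$ because $z$ has no incoming links. All links from $\mathcal{V}_0$ to $\mathcal{V}_1$ are also wiretapped. Their signals $Z''$ are a function of $(W,\Omega_0,Z')$. Given $Z'$, the variable $\Omega_1$ is independent of $(W,\Omega_0)$, and hence of $(W,Z'')$. Therefore
\begin{equation}\label{eq:leak}
I(W;\Omega_1,Z'')=I(W;Z',Z'')+I(W;\Omega_1\mid Z',Z'')\le I(W;Z_\cA).
\end{equation}

If $e$ is crossing, then $v_e$ sends only to $g_{\ell(e)}\notin\mathcal{V}_1$. So the only other links entering $\mathcal{V}_1$ are $(g_j,d)$ for $j\in\Lambda$. Their signals $O$ have entropy at most $\nu|\Lambda|$, and the output of the sink is a function of $(\Omega_1,Z'',O)$. For a code of rate $R$, Fano's inequality and (\ref{eq:leak}) give
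\[
\nu R\le I(W;\Omega_1,Z'',O)+o(\nu)\le I(W;Z_\cA)+\nu|\Lambda|+o(\nu).
\]
Thus $C\le\opt(H)$.

\subsection{Achievability}

We use randomness only at $s$ and $z$, and work over a sufficiently large field $\F$ of characteristic $2$. A node $u\in U$ has $o_u=L+P\deg(u)\le M-P$ outgoing links. Choose an $o_u\times M$ matrix $G_u$ with the following property.

\begin{quote}
(G) For every $0/1$ matrix $J$ with $o_u$ columns, any $\rank(J)$ columns of $JG_u$ are linearly independent, and hence span the column space of $J$.
\end{quote}

Only the row space of $J$ matters, so (G) is ensured by the nonvanishing of finitely many nonzero polynomials in the entries of $G_u$. Such a matrix exists when $\F$ is large. The code is as follows.
\begin{itemize}
\item The source puts a separate coordinate of $X$ on each outgoing link.
\item Node $z$ draws a uniform polynomial $K$ of degree less than $k+k'$, and sends its values at distinct points of $\F$ on its outgoing links.
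\item A node $u\in U$ receives $X_u\in\F^M$ from $s$ and $K_u\in\F^M$ from $z$. It sends the coordinates of $G_u(X_u+K_u)$ on its outgoing links.
\item Each $v_e$ and each $g_j$ sends the sum of all its incoming symbols.
\end{itemize}

The sink recovers $K$ from the bundle $(z,d)$ and subtracts its contribution from all other incoming signals. Let $\Phi X$ be the result. Given any values on the $k'$ links from $z$ to nodes other than $d$, interpolation provides a polynomial that takes these values and vanishes on all wiretapped links of $(z,d)$. When constructing invisible pairs, we may therefore choose those $k'$ values freely and ignore the bundle $(z,d)$. In what follows, all symbols from $s$, and all of those $k'$ symbols, are zero unless specified.

Fix $\cA$ with $|\cA|\le k$. By Lemma~\ref{lem:precode}, it suffices to prove $\dim V_\cA\ge\opt(H)$. For $u\in U$, let $\alpha_u$ and $\beta_u$ be the numbers of untapped links in $(s,u)$ and $(z,u)$. Let $\tau_u$ be the number of tapped links from $u$ to the nodes $v_e$, and put
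\[
h_u=L+\deg(u)+\tau_u.
\]

\emph{Case 1: some $u$ has $\min\{\alpha_u,\beta_u\}\ge L$ and $\max\{\alpha_u,\beta_u\}\ge h_u$.}

Consider the following $h_u$ linear forms in the outputs of $u$: the $L$ symbols sent to $d$, the $\tau_u$ tapped symbols sent to nodes $v_e$, and the sum of the symbols on each bundle $(u,v_e)$. Let $J$ be their $0/1$ matrix. Suppose that $x_u$ and $\kappa_u$ are supported on untapped links and satisfy
\begin{equation}\label{eq:cancel}
JG_u(x_u+\kappa_u)=0.
\end{equation}
Then all tapped outputs of $u$ vanish, and so do the outputs of every $v_e$ and $g_j$. The resulting pair is therefore invisible. Its image under $\Phi$ has the value $G'_ux_u=-G'_u\kappa_u$ on the bundle $(u,d)$, where $G'_u$ consists of the corresponding $L$ rows of $G_u$.

One incoming bundle of $u$ has at least $h_u$ untapped links, and the other has at least $L$. Put arbitrary symbols on $L$ untapped links of the latter. By (G), we can satisfy (\ref{eq:cancel}) using the untapped links of the former. Also by (G), any $L$ columns of $G'_u$ are independent, so the value on $(u,d)$ ranges over $\F^L$. Hence $\dim V_\cA\ge L\ge\opt(H)$.

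\emph{Case 2: there is no such $u$.}

Let $t_u=2M-\alpha_u-\beta_u+\tau_u$. These numbers count disjoint sets of tapped links, so
\begin{equation}\label{eq:budget}
\sum_{u\in U}t_u\le|\cA|\le k=N(M-L)+P-1.
\end{equation}
For each $u$, either $\min\{\alpha_u,\beta_u\}<L$, which gives $t_u>M-L$, or $\max\{\alpha_u,\beta_u\}<h_u$, which gives
\[
t_u>2M-2L-2\deg(u)-\tau_u\ge2M-2L-(P+2)|E|=M+P.
\]
Thus every $t_u$ exceeds $M-L$, and by (\ref{eq:budget}) the second alternative never occurs. We may therefore select, for each $u$, an incoming bundle with more than $M-L$ tapped links. By (\ref{eq:budget}), fewer than $P$ tapped links lie outside the selected bundles. In particular, every bundle entering a node $v_e$ has an untapped link, and the unselected incoming bundle of each $u$ has more than $M-P\ge o_u$ untapped links. By (G) with $J$ the identity, these untapped links can produce any desired output vector at $u$.

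Let $U_0$ be the set of $u$ whose selected bundle is $(z,u)$. Take a crossing edge $e$, with ends $u_0\in\{s\}\cup U_0$ and $u_1\notin\{s\}\cup U_0$. Using only untapped links from $s$, make $u_0$ send $1$ on an untapped link to $v_e$ and $0$ on its other links. Using only untapped links from $z$, make $u_1$ send $-1$ to $v_e$ in the same manner. The two symbols cancel at $v_e$, so the pair is invisible. When the contribution of $z$ is removed, the sink sees $1$ on $(g_{\ell(e)},d)$ and $0$ elsewhere. Thus $V_\cA$ contains a different unit vector for each crossing label, and $\dim V_\cA\ge\opt(H)$.

This completes the proof of Theorem~\ref{th:exact}.

\section{Hardness of Approximation}

A \emph{monotone formula} $\varphi$ is built from variables by AND and OR, and its size $|\varphi|$ is the number of occurrences of variables. Let $\opt(\varphi)$ be the least number of variables that must be set to true to satisfy it.

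\begin{lemma}\label{lem:formula}
From a monotone formula $\varphi$ one can construct in polynomial time a uniform network with $O(|\varphi|^4)$ links, and a node $z$, such that $C=\opt(\varphi)$ whenever $\cK\supseteq\{s,z\}$.
\end{lemma}

\begin{IEEEproof}
Represent an occurrence of a variable by an edge labeled with that variable, AND by parallel composition, and OR by series composition. By induction, deleting all edges with labels in a set $Y$ separates the two terminals if and only if setting $Y$ to true satisfies $\varphi$. Name the terminals $s$ and $z$, and apply Theorem~\ref{th:exact}.
\end{IEEEproof}

\subsection{A Polynomial Factor for Uniform Networks}

We now encode the clique problem in a formula with a polynomial gap. A formula cannot afford an OR over all $n^r$ candidate cliques. Ours instead takes an OR over a short hash of the clique. The variables are arranged so that, unless many of them are true, a hash value is typically compatible with at most one vertex in each position. The construction combines the linearized polynomials of rank-metric codes~\cite{gabidulin} with hypercube shifts of the kind used to align interference in storage codes~\cite{tamo}.

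\begin{lemma}\label{lem:gap}
Let $\Gamma$ be a simple graph with $n$ vertices and at least one edge, let $r\ge2$, and put $\Delta=2^{4^r}$. There are an integer $Q$ with $n^{16}\le Q\le2^{2^r}n^{16}$ and a monotone formula $\varphi$ with $|\varphi|\le r^2n^2Q^4$, constructible in time polynomial in $Q$, such that:
\begin{enumerate}
\item if $\Gamma$ has a clique of size $r$, then $\opt(\varphi)\le rQ$;
\item otherwise, $\opt(\varphi)\ge Q^{3/2}/(n\sqrt\Delta)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $b=\lceil16\cdot2^{-r}\log n\rceil$, and let $V$ be the additive group of functions $f:\{0,1\}^r\to GF(2^b)$. Its size $Q=2^{b2^r}$ lies in the stated range. Assign to the vertices $y$ of $\Gamma$ distinct polynomials
\[
p_y(\theta)=\sum_{0\le i<2^r}c_{y,i}\,\theta^{2^i},\qquad c_{y,i}\in GF(2^b).
\]
This is possible because there are $Q\ge n$ such polynomials. Each $p_y$ is additive. For $1\le j\le r$, define additive maps $A_j,B_{j,y}:V\to V$ by
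\[
(A_jf)(\omega)=\omega_jf(\omega),\qquad (B_{j,y}f)(\omega)=p_y\big(f(\omega^{(j)})\big),
\]
where $\omega^{(j)}$ is $\omega$ with its $j$th bit flipped.

We use two properties of these maps. First,
\begin{equation}\label{eq:comm}
B_{i,y}A_j+A_jB_{i,y}=\begin{cases}B_{j,y},&i=j,\\0,&i\ne j.\end{cases}
\end{equation}
Indeed, the left side applied to $f$ and evaluated at $\omega$ is $(\omega^{(i)}_j+\omega_j)\,p_y(f(\omega^{(i)}))$, and the characteristic is $2$. Second, for $y\ne y'$ the nonzero polynomial $p_y+p_{y'}$ has at most $2^{2^r}$ roots. Hence
\begin{equation}\label{eq:ker}
|\ker(B_{j,y}+B_{j,y'})|\le\big(2^{2^r}\big)^{2^r}=\Delta.
\end{equation}

There is one variable $x[j,u,v]$ for each $1\le j\le r$ and $u,v\in V$. For given $f,f',a,a'\in V$, abbreviate
\[
\xi_j(y)=x\big[\,j,\ f'+A_jf,\ a'+A_ja+B_{j,y}f\,\big].
\]
The formula is
\begin{equation}\label{eq:phi}
\varphi=\bigwedge_{f,f'\in V}\ \bigvee_{a,a'\in V}\ \bigwedge_{1\le i<j\le r}\ \bigvee_{(y,y')}\big(\xi_i(y)\wedge\xi_j(y')\big),
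\end{equation}
where $(y,y')$ ranges over ordered pairs of adjacent vertices. Its size is at most $r^2n^2Q^4$.

Suppose that $y_1,\dots,y_r$ form a clique. Put $T=\sum_iB_{i,y_i}$, and set the $rQ$ variables $x[j,u,Tu]$ to true. Given $f,f'$, choose $a=Tf$ and $a'=Tf'$. By (\ref{eq:comm}),
\[
T(f'+A_jf)=a'+A_ja+B_{j,y_j}f.
\]
Thus $\xi_j(y_j)$ is true for every $j$, and $\varphi$ is satisfied.

Now suppose that there is no clique of size $r$, and let $Y$ be the set of true variables in a satisfying assignment. Put $Y_{j,u}=\{v:x[j,u,v]\in Y\}$. Fix $f,f'$, and take $a,a'$ satisfying the corresponding OR in (\ref{eq:phi}). For each $j$, at least one vertex $y$ makes $\xi_j(y)$ true. If this vertex were unique for every $j$, these $r$ vertices would be pairwise adjacent. So there are $j$ and $y\ne y'$ with $\xi_j(y)$ and $\xi_j(y')$ both true. Adding their third indices eliminates $a$ and $a'$, and gives
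\begin{equation}\label{eq:bad}
(B_{j,y}+B_{j,y'})f\in Y_{j,u}+Y_{j,u},\qquad\text{where } u=f'+A_jf.
\end{equation}

Choose $f,f'$ independently and uniformly. For each fixed $j$, the element $u$ is uniform and independent of $f$. By (\ref{eq:ker}), the conditional probability given $u$ that (\ref{eq:bad}) holds for some $y\ne y'$ is at most
\[
\min\big\{1,\ n^2|Y_{j,u}|^2\Delta/Q\big\}\le n|Y_{j,u}|\sqrt{\Delta/Q}.
\]
Since (\ref{eq:bad}) always holds for some $j$ and some $y\ne y'$, a union bound yields
\[
1\le\sum_{j=1}^r\frac1Q\sum_{u\in V}n|Y_{j,u}|\sqrt{\Delta/Q}=\frac{n\sqrt\Delta}{Q^{3/2}}\,|Y|,
\]
which is the second assertion.
\end{IEEEproof}

\begin{theorem}\label{th:poly}
Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm approximates the secrecy capacity of uniform networks, with $k$ part of the input, within a factor $m^{1/40}$. This holds when only the source and one other node generate keys, and also when all nodes do.
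\end{theorem}

\begin{IEEEproof}
Given a clique instance $(\Gamma,r)$, apply Lemmas~\ref{lem:gap} and~\ref{lem:formula}. Since $n\le Q^{1/16}$, the network has $m=O(r^8Q^{33/2})$ links. Thus $m^{1/40}=O(r^{1/5}Q^{33/80})$. The bounds on its capacity in the two cases of Lemma~\ref{lem:gap} differ by a factor of at least
\[
\frac{Q^{1/2}}{rn\sqrt\Delta}\ge\frac{Q^{35/80}}{r\sqrt\Delta}.
\]
This exceeds $m^{1/40}$ once $n$ exceeds a computable function of $r$. For such $n$, the approximation algorithm decides the clique instance in time $Q^{O(1)}\le F(r)n^{O(1)}$, with $F$ computable. For smaller $n$, exhaustive search takes time bounded by a computable function of $r$.
\end{IEEEproof}

\subsection{NP-hardness for Uniform Networks}

Under the weaker hypothesis $\mathrm{P}\ne\mathrm{NP}$, we obtain an almost-polynomial factor from the known hardness of $\opt(\varphi)$~\cite{dinursafra}. We include the short derivation from the following result.

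\begin{lemma}[{\cite{dfkrs}; see \cite[Theorem 1.5]{dhk}}]\label{lem:pcp}
Fix $0<\epsilon<1$, and let $\delta=2^{-(\log n)^{1-\epsilon}}$. Every language in NP has a polynomial-time verifier that, on inputs of length $n$, uses $O(\log n)$ random bits and makes a constant number $q$ of nonadaptive queries to a proof over an alphabet of size $(1/\delta)^{O(1)}$. For inputs in the language, some proof is always accepted. For other inputs, every proof is accepted with probability at most $\delta$.
\end{lemma}

\begin{theorem}\label{th:np}
For every $\epsilon>0$, it is NP-hard to approximate the secrecy capacity of uniform networks, with $k$ part of the input, within a factor $2^{(\log m)^{1-\epsilon}}$. This holds when only the source and one other node generate keys, and also when all nodes do.
\end{theorem}

\begin{IEEEproof}
We may assume $\epsilon<1$. Apply Lemma~\ref{lem:pcp} to SAT with $\epsilon/2$, and let $N_0$ be the number of random strings. We may assume that each string accepts some assignment to the positions it reads, since otherwise the input can be rejected at once. Let $n_i$ be the total number of queries to position $i$ over all strings, so that $\sum_in_i=qN_0$. For each queried position $i$ and each symbol $\sigma$, let $\chi_{i,\sigma}$ be the AND of $n_i$ new variables. Let $\varphi$ state that, for every random string, some accepted assignment $(\sigma_i)$ to the positions read has all $\chi_{i,\sigma_i}$ true. This is a monotone formula of polynomial size. A proof that is always accepted gives $\opt(\varphi)\le qN_0$.

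Conversely, suppose that $tqN_0$ true variables satisfy $\varphi$. Let $\Sigma_i$ be the set of symbols $\sigma$ with $\chi_{i,\sigma}$ true. These sets are nonempty, and $\sum_in_i|\Sigma_i|\le tqN_0$. Form a proof by choosing each symbol independently and uniformly from $\Sigma_i$. For a random string $\rho$, let $t_\rho$ be the mean of $|\Sigma_i|$ over its $q$ queries. By the inequality of arithmetic and geometric means, $\rho$ accepts with probability at least $t_\rho^{-q}$. The average of $t_\rho$ is at most $t$, so by convexity some proof is accepted with probability at least $t^{-q}$. For an unsatisfiable input, this forces $t\ge\delta^{-1/q}$.

Lemma~\ref{lem:formula} transfers this gap to a network with $m=n^{O(1)}$ links. For large $n$, the gap $2^{(\log n)^{1-\epsilon/2}/q}$ exceeds $2^{(\log m)^{1-\epsilon}}$.
\end{IEEEproof}

In this reduction it is the unsatisfiable inputs that have large capacity. Hence, unless $\mathrm{NP}=\mathrm{coNP}$, achievable rates within this factor of capacity cannot in general even be certified in polynomial time. This applies to any inner bound given by a polynomial-size feasible point that can be checked efficiently, however hard that point is to find.

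\subsection{Nonuniform Networks with Keys Only at the Source}

Uniform networks belong to both Scenarios 1 and 2, so the preceding theorems cover these scenarios when local keys are allowed. We finally show that nonuniformity is an obstacle without local keys as well. We use the following gap theorem of Lin.

\begin{lemma}[{\cite{lin}}]\label{lem:lin}
Let $r+1$ be divisible by $6$, and let $n$ exceed a suitable computable function of $r$. Put $h=\binom r2$ and $g=\lceil n^{6/(r+1)}\rceil$. From an $n$-vertex graph $\Gamma$ one can construct, in time $n^{O(1)}$ with an absolute exponent, a bipartite graph with sides $N_1,N_2$ such that:
\begin{enumerate}
\item if $\Gamma$ has a clique of size $r$, then some $h$ vertices of $N_1$ have at least $g$ common neighbors;
\item otherwise, any $h$ vertices of $N_1$ have at most $(r+1)!$ common neighbors.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:source}
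Let $\eta$ be a computable, rational-valued, nonincreasing function that tends to zero. Suppose that only the source generates keys and that $k$ is part of the input. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm approximates the secrecy capacity within a factor $m^{\eta(m)}$, either in Scenario 1 or in Scenario 2.
\end{theorem}

\begin{IEEEproof}
Given a clique instance, add at most five universal vertices so that $6$ divides $r+1$, and apply Lemma~\ref{lem:lin}. Let $\mu$ be the number of edges of the bipartite graph. We may assume $\mu>g$, since otherwise there is no clique. For $Y\subseteq N_1$ and $w\in N_2$, let $d_Y(w)$ be the number of neighbors of $w$ in $Y$. Put
\[
\psi(Y)=\sum_{w\in N_2}\big(d_Y(w)-h+1\big)^+,\qquad t=\Big\lfloor\big(g/(r+1)!\big)^{1/h}\Big\rfloor,
\]
and take $n$ large enough that $t\ge2$. If there is a clique, then some $Y$ of size $h$ has $\psi(Y)\ge g$. If there is none, then
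\[
\psi(Y)\le\sum_{w\in N_2}\binom{d_Y(w)}h\le|Y|^h(r+1)!,
\]
so $\psi(Y)\ge g$ implies $|Y|\ge t$.

Build a network on $\{s,d\}\cup N_1\cup N_2$. Its \emph{main links} have capacity $\mu t$. There are $\deg(v)$ of them from $s$ to each $v\in N_1$, one from $v$ to $w$ for each edge $vw$, and $h-1$ from each $w\in N_2$ to $d$. In addition, each $v\in N_1$ has $\mu$ \emph{side links} of unit capacity to $d$. For Scenario 2, take $k=\mu-g$. For Scenario 1, split the main links into unit links, declare exactly these vulnerable, and take $k=\mu t(\mu-g)$. In both scenarios, any $\mu-g$ main links can be wiretapped in full. In both, every wiretap set has capacity at most $\mu t(\mu-g)$ and contains at most $\mu$ side links.

For a cut $S$ with $S\cap N_1=Y$, the number of main links leaving $S$ is at least
\begin{equation}\label{eq:main}
\mu-\sum_{w\in N_2}d_Y(w)+\sum_{w\in N_2}\min\{d_Y(w),h-1\}=\mu-\psi(Y).
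\end{equation}
Equality holds when $S\cap N_2=\{w:d_Y(w)\ge h\}$.

If there is a clique, the wiretapper can therefore tap all main links leaving some cut with $|Y|=h$. The upper bound in (\ref{eq:source}) gives $C\le\mu h$.

If there is no clique, consider any cut $S$ and any wiretap set $\cA$. When $\psi(Y)<g$, (\ref{eq:main}) gives $c(\partial S)-c(\cA)\ge\mu t$. When $\psi(Y)\ge g$, we have $|Y|\ge t$, so at least $\mu(t-1)$ untapped side links run from $S$ to $d$. The lower bound in (\ref{eq:source}) gives $C\ge\mu(t-1)$.

The gap $(t-1)/h$ grows as $n^{6/(h(r+1))}$ for fixed $r$. The number of links satisfies $g\le m\le n^{a}$ for an absolute constant $a$, so $m^{\eta(m)}\le n^{a\eta(g)}$. Since $\eta$ is computable and decreases to zero, the gap exceeds $m^{\eta(m)}$ once $n$ exceeds a computable function of $r$. We conclude as in Theorem~\ref{th:poly}.
\end{IEEEproof}

\section{Conclusion}

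With one key-generating node besides the source, the secrecy capacity of a uniform network can express any minimum label cut. It consequently has no polynomial-time $m^{1/40}$-approximation unless $\mathrm{FPT}=\mathrm{W}[1]$, and it is NP-hard to approximate within $2^{(\log m)^{1-\epsilon}}$. Unequal capacities, or a restricted set of vulnerable links, exclude the subpolynomial factors of Theorem~\ref{th:source} even with keys only at the source, again unless $\mathrm{FPT}=\mathrm{W}[1]$. Linear codes are optimal on the networks of Theorem~\ref{th:exact}, so the difficulty there comes entirely from the wiretapper's choice of links.

We have not optimized the exponent $1/40$. We have not proved a fixed polynomial factor from $\mathrm{P}\ne\mathrm{NP}$ alone, or for keys only at the source. Our reductions use exponentially many wiretap sets, and do not address fixed $k$ or an explicitly listed collection of wiretap sets.

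\end{document}
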